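# Limits of Finite Saturation for Clauses over Strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim's superposition calculus with strings decides the word problem of every finite saturated set of conditional equations. This paper determines how far that result extends beyond Horn clauses. A finite convergent string rewriting system together with two binary clauses can be saturated, for every precedence, and have an undecidable word problem. The example is optimal: a finite saturated set has a decidable word problem if it has no positive clause with several literals, or no clause with literals of both signs. Under the usual maximality restrictions of superposition, a single binary clause gives undecidability. This paper also characterizes the finite monoid presentations that remain equivalent to a finite saturated set of positive clauses when a disjunct on two new letters is added to every relation. A group with such a presentation is virtually free.

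## 1 Introduction

Completion turns equational reasoning into computation: once a finite convergent string rewriting system has been found, two strings can be compared by their normal forms [4]. Kim [9] extended completion from equations to clauses over strings. His calculus $\mathfrak S$ handles arbitrary clauses, and it decides the word problem of a finite saturated set of *conditional equations* [9, Theorem 22].

It is natural to expect the same for all finite saturated sets. The clauses are written without variables, the ordering is length-lexicographic, and every positive literal takes part in inferences, whether or not it is maximal. This paper shows that the expectation fails with one non-Horn clause of two literals.

The reason can be seen from two clauses, in which $\delta$ is a string and the other symbols are letters:
$$eh\approx h\ \vee\ \delta\approx 0,\qquad\qquad xeh\not\approx xxeh\ \vee\ p\approx q .$$
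Given $xh\approx h$, they entail $\delta\approx0\vee p\approx q$. We add equations that make every inference into the second clause redundant, so that $p\approx q$ is never used for rewriting. We also arrange that $p\approx q$ activates the relations of a given monoid $M$, while $\delta\approx 0$ makes all queries of a certain form true. These queries are then entailed exactly when they hold in $M$.

The results are as follows.

- The word problem of any finitely presented monoid reduces to that of a finite saturated set consisting of a convergent system and the two clauses above (Theorem 6).
- If only inferences on maximal literals have to be redundant, as in first-order superposition, then one positive binary clause can replace both (Theorem 7).
- For saturation under $\mathfrak S$, neither kind of binary clause can be avoided. This gives a complete classification by the numbers of negative and positive literals allowed in a clause (Corollary 12).
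- Disjunction also limits what can be saturated. Add a disjunct $\alpha\approx\beta$ on two new letters to every relation of a finite monoid presentation. The result is equivalent to a finite saturated set of positive clauses if and only if the presentation has a finite *forward closed* system for the given length-lexicographic ordering (Theorem 14). If the monoid is a group, then it must be virtually free (Theorem 15).

## 2 Preliminaries

We recall the setting of [9], and assume familiarity with string rewriting [4]. The alphabet $\Sigma$ is finite, $\lambda$ is the empty string, and $\succ$ is the length-lexicographic ordering induced by a total precedence.

A *clause* is a finite multiset of literals $s\approx t$ and $s\not\approx t$ with $s,t\in\Sigma^*$. It is *positive* if it has no negative literal, and *mixed* if it has literals of both signs. A *positive disjunction* is a positive clause with at least two literals. Literals are compared as the multisets $\{\{s\},\{t\}\}$ and $\{\{s,t\}\}$, respectively, and clauses as multisets of literals. In particular, $C\succ D$ if some string of $C$ is greater than all strings of $D$.

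A *$g$-clause* of $C$ is obtained by replacing each positive literal $s\approx t$ by a *$g$-equation* $sw\approx tw$. The string $w$, called the *tail*, is chosen separately for each literal. Negative literals are unchanged. (We omit the end marker $\bot$ of [9].)

An interpretation is a *left congruence*, i.e., an equivalence relation on $\Sigma^*$ preserved by concatenation on the left. A $g$-clause *follows* from a set of $g$-clauses if it is true in every interpretation satisfying that set. A *model* of a set $S$ of clauses is an interpretation satisfying all $g$-clauses of $S$. Two sets are *equivalent* if they have the same models. The *word problem* of $S$ asks, given $s$ and $t$, whether $S\models s\approx t$.

**Lemma 1.** *Every model of $S$ contains a two-sided congruence that is a model of $S$. Hence $S\models s\approx t$ if and only if every congruence that is a model of $S$ contains $(s,t)$.*

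*Proof.* For a model $I$, let $\theta=\{(s,t)\mid (sw,tw)\in I\text{ for all }w\}$. This is a congruence contained in $I$. If $\theta$ falsifies a clause, then each positive literal has a tail that makes it false in $I$, and the negative literals are false in $I$ as well. So $\theta$ satisfies every clause of $S$, and, being a congruence, all their $g$-clauses. ∎

The system $\mathfrak S$ has five rules, where $\bowtie$ is $\approx$ or $\not\approx$.

**Superposition** and **Paramodulation:**
$$\frac{C\vee u_1u_2\approx s\qquad D\vee u_2u_3\approx t}{C\vee D\vee u_1t\approx su_3}$$
if $u_2\ne\lambda$ and $u_2u_3\succ t$. Superposition requires $u_1u_2\succ s$. Paramodulation requires that $s\succ u_1u_2$ and that $C$ is nonempty.

**Rewrite:**
$$\frac{C\vee u_1u_2u_3\bowtie s\qquad D\vee u_2\approx t}{C\vee D\vee u_1tu_3\bowtie s}\qquad\text{if }u_2\succ t.$$

**Equality Resolution** and **Factoring:**
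$$\frac{C\vee s\not\approx s}{C}\qquad\qquad\frac{C\vee s\approx t\vee su\approx tu}{C\vee su\approx tu}$$

One negative literal is selected in each clause that has any. A displayed negative literal must be selected, and every other premise must be positive.

A *$g$-instance* of an inference performs the same step, at the same position, on $g$-clauses of the premises. For the first three rules it has the form
$$\frac{C'\vee ym\bowtie s\qquad D'\vee m\approx t}{C'\vee D'\vee yt\bowtie s}\qquad(m\succ t),\tag{1}$$
where the suffix $m$ of $ym$ begins before the tail.

Conversely, consider a step (1) between positive $g$-clauses in which $m$ begins before the tail. It is a $g$-instance if $ym\succ s$, or if $s\succ ym$ and $C'$ is nonempty. Indeed, it comes from Rewrite if the left-hand side of the right premise's rule ends before the tail, and from Superposition or Paramodulation otherwise. The $g$-instances of Factoring are the deletions of one of two identical literals from a positive $g$-clause.

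**Definition 2.** (i) A set $S$ is *saturated* if the conclusion of each $g$-instance of each inference from $S$ follows from $g$-clauses of $S$ that are smaller than the largest premise of that $g$-instance [9, Definitions 4 and 11].

(ii) $S$ is *order-saturated* if this holds for the $g$-instances whose displayed positive literals are maximal in their premises.

Every saturated set is order-saturated. We identify a rule $l\to r$ with the clause $l\approx r$, and use the following observation throughout.

> $(\ast)$ If $s$ and $t$ are joinable by a system $T$ contained in $\succ$, then $s\approx t$ follows from $g$-equations of $T$ in which no string exceeds $\max(s,t)$.

This holds because a step $ylw\to yrw$ is justified by $lw\approx rw$.

## 3 Saturated Sets with Undecidable Word Problems

### 3.1 A Convergent System

Fix a monoid $M=\langle\Gamma\mid l_1=r_1,\dots,l_n=r_n\rangle$ with $\Gamma$ finite. Let $\Sigma$ consist of $\Gamma$ and the new letters
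$$\bar a\ \ (a\in\Gamma),\qquad \rho_0,\dots,\rho_n,\qquad d,\ e,\ f,\ x,\ 0,\ \#,\ h,\ p,\ q.$$
We call $\#,h,p,q$ the *end letters*. Put $l_0=d$, $r_0=\lambda$ and $\delta=d^5\#$, and choose $k$ greater than all $|l_i|$ and $|r_i|$.

The system $R$ consists of the following rules, for all $c\in\Sigma$, all end letters $\sigma$, all $a,b\in\Gamma$, and $0\le i\le n$:
$$\begin{array}{ll}
(Z)& c0\to0,\qquad 0c\to0,\qquad \sigma c\to0,\\
(A)& ffb\to bf,\qquad \bar afb\to b\bar a,\qquad ff\#\to f\#,\qquad \bar af\#\to a\#,\\
(B)& \rho_i^kp\to l_i\#,\qquad \rho_i^kq\to r_i\#,\\
(X)& xxx\to x,\qquad xh\to h.
\end{array}$$
Let $R^+=R\cup\{eh\to h,\ \delta\to0\}$. All these rules reduce length, so their orientation does not depend on the precedence.

A string is *dead* if it contains $0$, or contains an end letter at a position other than the last.

**Lemma 3.**

*(i) Every dead string reduces to $0$ by $(Z)$. A step by $R^+$, $p\to q$ or $q\to p$ takes a dead string to a dead string.*

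*(ii) No left-hand side of $R^+$ occurs in the left-hand side of another rule, or in any right-hand side.*

*(iii) If $u_1u_2\to s$ and $u_2u_3\to t$ are in $R^+$ with $u_1,u_2,u_3\neq\lambda$, then $su_3$ and $u_1t$ are joinable by $R$.*

*In particular, $R$ is convergent.*

*Proof.* (i) The rule $\sigma c\to0$ creates a $0$ if there is none, and a $0$ absorbs its neighbours. A step by $(Z)$ or $\delta\to0$ leaves a $0$. In each of the other rules, both sides are nonempty and not dead, and one side ends with an end letter exactly when the other does. Such a step preserves deadness.

(ii) The left-hand sides of $(Z)$ are dead and have length two, whereas the only other dead side of a rule is $0$. The remaining left-hand sides are
$$ffb,\quad \bar afb,\quad ff\#,\quad \bar af\#,\quad \rho_i^kp,\quad \rho_i^kq,\quad xxx,\quad xh,\quad eh,\quad d^5\#.$$
None of these occurs in another, in a left-hand side of $(Z)$, or in a right-hand side.

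(iii) If one of the two rules belongs to $(Z)$, then $u_1u_2u_3$ is dead, and both strings reduce to $0$ by (i). Otherwise both left-hand sides are in the list above. There, letters of $\Gamma$ and end letters occur only in the last position, and every entry except $xxx$ ends with such a letter. So $u_1u_2=xxx$, and $u_1u_2u_3$ is $x^4$, $x^5$ or $x^3h$. The two reducts then join at $xx$, $x$ or $h$, respectively. ∎

The next two lemmas show that adding $p\approx q$ to $R$ encodes the word problem of $M$.

**Lemma 4.** *Let $\theta$ be a congruence containing $R$ and $(p,q)$. If $u,v\in\Gamma^*$ are equal in $M$, then $(u\delta,v\delta)\in\theta$.*

*Proof.* We first show by induction on $|u|$ that, for $a\in\Gamma$ and $j>|u|$,
$$\bar af^{2^j-1}u\#\ \to^*_R\ ua\#.\tag{2}$$
For $u=\lambda$ we have $\bar af^{2^j-1}\#\to^*\bar af\#\to a\#$. For $u=bu'$ we have
$$\bar af^{2^j-1}bu'\#\ \to^*\ \bar afb\,f^{2^{j-1}-1}u'\#\ \to\ b\,\bar af^{2^{j-1}-1}u'\#,$$
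and the induction hypothesis applies.

For $u,v\in\Gamma^*$, write $u\equiv v$ if $(u\#,v\#)\in\theta$. This is a left congruence on $\Gamma^*$. By (2) with $j>\max(|u|,|v|)$, it is also a right congruence.

By $(B)$ and $(p,q)\in\theta$, we have $(l_i\#,r_i\#)\in\theta$ for $0\le i\le n$. The cases $i\ge1$ show that $\equiv$ contains the congruence of $M$. The case $i=0$ gives $(d\#,\#)\in\theta$, and thus $(\delta,\#)\in\theta$. ∎

**Lemma 5.** *There is a congruence $\theta_M$ containing $R$, $(eh,h)$ and $(p,q)$ such that, for $u,v\in\Gamma^*$, $(u\delta,v\delta)\in\theta_M$ only if $u$ and $v$ are equal in $M$.*

*Proof.* We let $\Sigma^*$ act from the left on $M\cup\{\star,\infty\}$. The letter $0$ sends every point to $\infty$. Each end letter sends $\star$ to $1\in M$ and all other points to $\infty$. Each remaining letter sends $\star$ and $\infty$ to $\infty$, and acts on $\mu\in M$ as follows:

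- $a\in\Gamma$ gives $a\mu$, and $\bar a$ gives $\mu a$;
- $\rho_0$ gives $1$, and $\rho_i$ gives the element represented by $l_i$ for $i\ge1$;
- $d,e,f,x$ fix $\mu$.

Let $\theta_M$ relate the strings that act in the same way.

The rules $(Z)$ hold because every letter fixes $\infty$ and no letter takes the value $\star$. For the rules with left-hand sides $ffb$, $\bar afb$ and $xxx$, both sides send $\star$ and $\infty$ to $\infty$. They both send $\mu$ to $b\mu$, $b\mu a$ and $\mu$, respectively.

In all the other required pairs, both strings end with an end letter, so only the point $\star$ has to be checked. Both sides of $\bar af\#\to a\#$ send it to $a$. For $i\ge1$, all sides of the rules $(B)$ send it to the common value of $l_i$ and $r_i$. In the remaining pairs both sides send it to $1$.

Finally, $u\delta$ sends $\star$ to the element represented by $u$. ∎

### 3.2 Two Binary Clauses

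Let $S_M=R\cup\{P,N\}$, where
$$P:=\ eh\approx h\ \vee\ \delta\approx0,\qquad\qquad N:=\ xeh\not\approx xxeh\ \vee\ p\approx q .$$
The only non-Horn clause is $P$. The only negative literal is in $N$, so the selection function is forced.

**Theorem 6.** *The set $S_M$ is saturated for every precedence. For $u,v\in\Gamma^*$, we have $S_M\models u\delta\approx v\delta$ if and only if $u$ and $v$ are equal in $M$.*

*Proof.* We begin with entailment. Suppose that $u$ and $v$ are equal in $M$, and let $\theta$ be a congruence that is a model of $S_M$. If $(\delta,0)\in\theta$, then $u\delta$ and $v\delta$ are both congruent to $0$. Otherwise $(eh,h)\in\theta$ by $P$, so $xeh$ and $xxeh$ are both congruent to $h$. Then $(p,q)\in\theta$ by $N$, and Lemma 4 applies. Conversely, the congruence $\theta_M$ of Lemma 5 is a model of $S_M$.

We turn to saturation. Equality Resolution and Factoring do not apply to any clause. The literals of the positive clauses are the rules of $R^+$. There are three cases.

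(a) *Superposition, or Rewrite into the larger side of a positive literal.* If one left-hand side occurs in the other, then the two rules coincide by Lemma 3(ii), and the conclusion contains a literal $t\approx t$.

Otherwise we have an overlap as in Lemma 3(iii). In a $g$-instance, the new literal is $u_1tz\approx su_3z$ for some $z$. Its sides are joinable by $R$, and they are shorter than the string $u_1u_2u_3z$ of the left premise. By $(\ast)$, it follows from $g$-equations smaller than that premise.

(b) *Paramodulation, or Rewrite into the smaller side of a positive literal.* Rewrite is excluded by Lemma 3(ii). In Paramodulation the left premise is $P$, and $u_2$ is $h$ or $0$. Hence the right premise is $hc\to0$ or $0c\to0$ for a letter $c$.

In a $g$-instance, the new literal is $ehcz\approx0z$ or $\delta cz\approx0z$. Its larger side occurs in the left premise and has length at least $|z|+3$. This side reduces to $0z$ by one step $\sigma c\to0$, followed by steps that erase the letter before the $0$. The strings in the $g$-equations used have length at most $|z|+2$, so these $g$-equations are smaller than the left premise.

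(c) *Rewrite into $N$.* The only left-hand side of $R^+$ occurring in $xeh$ or $xxeh$ is $eh$. Thus a $g$-instance has the premises
$$xeh\not\approx xxeh\vee pw\approx qw\qquad\text{and}\qquad eh\approx h\vee\delta z\approx0z .$$
Its conclusion is $L\vee pw\approx qw\vee\delta z\approx0z$, where $L$ is $xh\not\approx xxeh$ or $xeh\not\approx xxh$.

Suppose that $w=cw'$ for a letter $c$. Then $pw\approx0w'$ and $qw\approx0w'$ are $g$-equations of $(Z)$. They entail $pw\approx qw$, and both are smaller than this literal of the left premise.

Suppose that $w=\lambda$. Consider the three $g$-clauses
$$N,\qquad xh\approx h,\qquad xxxeh\approx xeh .$$
Their strings have length at most $5$, so they are smaller than the right premise. Let $\sim$ be a left congruence that satisfies them and falsifies $L$.

- If $xh\sim xxeh$, then $xxeh\sim h$, and so $xeh\sim xxxeh\sim xh\sim h$.
- If $xeh\sim xxh$, then $xeh\sim h$, and so $xxeh\sim xh\sim h$.

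In both cases $xeh\sim xxeh$, and $N$ gives $p\sim q$. Thus the conclusion follows from the three $g$-clauses. ∎

### 3.3 One Binary Clause under Maximality Restrictions

The clause $N$ keeps $p\approx q$ away from the rules $(B)$. Maximality restrictions have the same effect. Let
$$S_M':=R\cup\{p\approx q\ \vee\ \delta\approx0\}.$$

**Theorem 7.** *The set $S'_M$ is order-saturated for every precedence. For $u,v\in\Gamma^*$, we have $S'_M\models u\delta\approx v\delta$ if and only if $u$ and $v$ are equal in $M$.*

*Proof.* The statement on entailment follows from Lemmas 4 and 5 as before. For saturation we assume $p\succ q$, the other case being symmetric. Factoring does not apply, so consider a $g$-instance (1) whose displayed literals are maximal. If neither of them comes from $p\approx q$, then the arguments of cases (a) and (b) above apply unchanged.

Otherwise a displayed literal is $pw\approx qw$. It is maximal in a $g$-clause containing some $\delta z\approx0z$. Hence $w=cw'$ for a letter $c$, and both $pw$ and $qw$ are dead.

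Suppose that the right premise displays this literal, so that $m=pw$ and $t=qw$. No smaller side of a literal of $S'_M$ contains $p$. Hence $ym\succ s$, and $s$ arises from the dead string $ym$ by one step of $R^+$ or $p\to q$. By Lemma 3(i), both $s$ and $yt$ reduce to $0$. Both are smaller than $ym$, so $(\ast)$ gives the required $g$-equations.

Suppose that only the left premise displays this literal. Then $y=\lambda$, and the right premise is a $g$-equation of $pc\to0$ or $qc\to0$. The new literal is $0w'\approx qw$ or $0w'\approx pw$. It is itself a $g$-equation of $(Z)$, and it is smaller than $pw\approx qw$. ∎

Theorem 7 also applies to the first-order superposition calculus of Bachmair and Ganzinger [1]. Read the letters as unary function symbols, add a constant, and use the Knuth–Bendix ordering with all weights $1$. Then $S'_M$ becomes a convergent term rewriting system together with the clause
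$$p(X)\approx q(X)\ \vee\ \delta(Y)\approx0(Y).$$
The ground instances of its superposition inferences are among those treated above. Factoring, Equality Factoring and Merging Paramodulation need two literals of one clause with unifiable sides, and there are none. So this set is saturated in the first-order sense.

**Corollary 8.** *There are a finite saturated set with two non-unit clauses, and a finite order-saturated set with one non-unit clause, whose word problems are many-one complete among the recursively enumerable sets. In both sets the non-unit clauses are binary, and exactly one clause is not Horn.*

*Proof.* Choose $M$ with a many-one complete word problem [13], and apply Theorems 6 and 7. Entailment is recursively enumerable by the first-order reading of clauses. ∎

## 4 Decidable Cases

In this section we show that Theorem 6 needs both a positive disjunction and a mixed clause.

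Let $L$ be a left congruence. A string is *$L$-normal* if it is the least element of its class. Suffixes of $L$-normal strings are $L$-normal. A string is *$L$-critical* if it is not $L$-normal but all its proper suffixes are. Every string that is not $L$-normal has an $L$-critical suffix.

**Definition 9.** A *support* of a string $m$ in $L$ is a positive $g$-clause $D\vee m\approx s$ such that:

(i) $m\succ s$ and $(m,s)\in L$;

(ii) $D$ is false in $L$;

(iii) $s$ is $L$-normal if $D$ is nonempty.

**Lemma 10.** *Let $S$ be finite and saturated, without mixed clauses. Let $\theta$ be minimal among the congruences that are models of $S$. Then every $\theta$-critical string has a support in $\theta$ among the $g$-clauses of $S$. Moreover, this support can be written as $D\vee lz\approx rz$, where $l\approx r$ is a literal of $S$ and $(l,r)\in\theta$.*

*Proof.* Since $S$ is finite, its positive $g$-clauses can be listed as $C_1\prec C_2\prec\cdots$. For $1\le n\le\omega$, an *$n$-model* is a left congruence contained in $\theta$ that satisfies $C_i$ for all $i<n$.

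Every $n$-model satisfies the negative clauses of $S$. The intersection of a chain of $n$-models is an $n$-model, so every $n$-model contains a minimal one. By Lemma 1, $\theta$ is a minimal $\omega$-model.

We prove the following by induction on $n\le\omega$: if $K$ is a minimal $n$-model, then every $K$-critical string $m$ has a support in $K$ among the $C_i$ with $i<n$.

Let $\hat m$ be the $K$-normal form of $m$. Let $i$ be least such that every $(i+1)$-model contained in $K$ contains $(m,\hat m)$. Such an $i<n$ exists by the minimality of $K$, together with propositional compactness if $n=\omega$. Also $i\ge1$, because the identity relation is a $1$-model.

Choose a minimal $i$-model $L\subseteq K$ that does not contain $(m,\hat m)$. Then $C:=C_i$ is false in $L$. The induction hypothesis provides a support in $L$, smaller than $C$, for each $L$-critical string. Saturation gives:

> $(\dagger)$ Every $g$-instance with premises among $C_1,\dots,C_i$ has a conclusion that is true in $L$.

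*Step 1: the literals of $C$.* Write $C=C'\vee u\approx v$ with $u\succ v$. The tail of this literal is $L$-normal, since otherwise normalizing it would give a smaller $g$-clause that is false in $L$.

Suppose that $u$ is not $L$-normal. Then its $L$-critical suffix begins before the tail. Rewriting this suffix with its support is a $g$-instance whose conclusion is false in $L$, contrary to $(\dagger)$. So $u$ is $L$-normal. If $C'$ is nonempty, then the same argument shows that $v$ is $L$-normal. By Factoring and $(\dagger)$, no literal occurs twice in $C$.

*Step 2: adding a literal of $C$.* Let $L'$ be the left congruence generated by $L$ and $(u,v)$. We claim that the $L'$-normal strings are exactly the $L$-normal strings that do not end with $u$.

Let $Q$ consist of the rules given by the chosen supports, applied to suffixes only. Then $Q$ is convergent and generates $L$, and its irreducible strings are the $L$-normal ones. It suffices to show that $Q\cup\{u\to v\}$ is locally confluent. Since $u$ is $L$-normal, the only overlaps are with rules $yu\to s$ of $Q$. Let $D\vee yu\approx s$ be the support that gives such a rule.

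- If $u$ begins before the tail, then there is a $g$-instance with conclusion $D\vee C'\vee yv\approx s$. By $(\dagger)$ we have $(yv,s)\in L$, so $yv$ and $s$ are joinable by $Q$.
- Otherwise $yu=lzu$ and $s=rzu$, where $zu$ is the tail. The $g$-clause $D\vee lzv\approx rzv$ is smaller than the support, so it is true in $L$. Thus $yv=lzv$ is joinable with $rzv$, and $s\to rzv$.

This proves the claim.

*Step 3: a support of $m$.* Now let $u\approx v$ be any literal of $C$ that is true in $K$; there is at least one. Then $L'\subseteq K$ is an $(i+1)$-model, so it contains $(m,\hat m)$. The string $\hat m$ is $K$-normal and hence $L'$-normal. Let $\tilde m$ be the $L$-normal form of $m$. Since $\tilde m\ne\hat m$, Step 2 shows that $\tilde m$ ends with $u$. Note also that $u$ is not $K$-normal.

Suppose that $\tilde m=m$. As $m$ is $K$-critical, we have $u=m$. If $C$ is a unit clause, then it is a support of $m$ in $K$. Otherwise $v$ is $L$-normal by Step 1. Since $v\prec u$, it is also $L'$-normal, so $v=\hat m$. Thus every literal of $C$ that is true in $K$ equals $m\approx\hat m$. This literal occurs only once, so $C$ is a support of $m$ in $K$.

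Suppose that $\tilde m\ne m$. Then $m$ is $L$-critical and has a support $D\vee m\approx s$ in $L$. If $D$ is empty, then this is also a support in $K$. Otherwise $s=\tilde m=yu$ for some $y$. The tail of $m\approx s$ is a proper suffix of $m$, so it is $K$-normal and does not end with $u$. Hence $u$ begins before the tail, and there is a $g$-instance with conclusion $D\vee C'\vee m\approx yv$. By $(\dagger)$ we get $(m,yv)\in L$. This is impossible because $yv\prec\tilde m$.

This completes the induction. Finally, if $D\vee lz\approx rz$ is a support in $\theta$ with tail $z$, then $D\vee l\approx r$ is also a $g$-clause of $S$. As $D$ is false in $\theta$, we have $(l,r)\in\theta$. ∎

**Theorem 11.** *Let $S$ be finite and saturated. If $S$ has no mixed clause, or has no positive disjunction, then its word problem is decidable. One polynomial-space algorithm works for all such $S$, given $S$ and the precedence as part of the input.*

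*Proof.* Call a rewriting system *admissible* if it is confluent, its rules are positive literals of $S$ oriented by $\succ$, and its congruence is a model of $S$. We claim that every congruence that is a model of $S$ contains an admissible system.

Suppose that $S$ has no mixed clause. The given congruence contains a minimal one, $\theta$, by Zorn's lemma. By Lemma 10, the oriented positive literals of $S$ that are true in $\theta$ reduce every string that is not $\theta$-normal. They therefore form a convergent system generating $\theta$.

Suppose that $S$ has no positive disjunction and has a model. Let $U$ be its set of positive unit clauses. For a saturated set without the empty clause, [9, Definition 9 and Lemmas 10, 13] provide a convergent set of suffix rules that generates a model. Each of these rules is a literal of a positive $g$-clause, and so here it is a $g$-equation of $U$. That model is therefore the congruence generated by $U$, and the nontrivial equations of $U$ form an admissible system. Every model contains $U$.

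By the claim and Lemma 1, $S\models s\approx t$ if and only if $s$ and $t$ are joinable by every admissible system. We can enumerate all subsets of the literals of $S$. Since rewriting never increases length, normal forms can be computed in polynomial space. The same then holds for testing confluence by critical pairs and for evaluating the clauses of $S$. ∎

The *shape* of a clause is the pair $(i,j)$, where $i$ counts its negative and $j$ its positive literals.

**Corollary 12.**

*(i) Every finite saturated set with at most one non-unit clause has a decidable word problem.*

*(ii) Let $\mathcal C\subseteq\mathbb N^2$ be downward closed. Then all finite saturated sets with shapes in $\mathcal C$ have decidable word problems if and only if $\mathcal C$ does not contain both $(0,2)$ and $(1,1)$.*

*Proof.* A mixed clause and a positive disjunction are two different non-unit clauses, which gives (i). If $\mathcal C$ omits $(0,2)$ or $(1,1)$, then Theorem 11 applies. Otherwise $\mathcal C$ contains the shapes $(0,1)$, $(0,2)$ and $(1,1)$ of the clauses of $S_M$. ∎

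By Theorem 7, part (i) and Theorem 11 are false for order-saturated sets. Thus the inferences of $\mathfrak S$ on non-maximal literals cannot be omitted from Theorem 11.

## 5 Finite Saturation of Disjunctive Presentations

Theorem 11 applies only after a finite saturated set has been found. We now show that a single disjunct can make this impossible.

Let $E$ be a finite set of equations over $\Gamma$. Let $\Sigma=\Gamma\cup\{\alpha,\beta\}$ with two new letters, and fix a precedence on $\Sigma$. Put
$$E^\vee:=\{\alpha\approx\beta\vee s\approx t\mid s\approx t\in E\},$$
and let $\theta_E$ be the congruence on $\Sigma^*$ generated by $E$. In this section, "normal" and "critical" refer to $\theta_E$.

**Definition 13.** A *forward closed system* for $E$ is a finite set $T$ of rules $l\to r$ over $\Gamma$, with $l\succ r$ and $(l,r)\in\theta_E$, such that every critical string over $\Gamma$ can be written as $lz$ with $l\to r\in T$ and $rz$ normal.

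This is the string version of the notion studied in [5]. Strings over $\Sigma$ are normalized by treating each maximal block of letters from $\Gamma$ separately. The condition therefore extends to all critical strings over $\Sigma$. In particular, $T$ is convergent and generates $\theta_E$.

**Theorem 14.** *The set $E^\vee$ is equivalent to a finite saturated set of positive clauses if and only if $E$ has a forward closed system.*

*Proof.* Let $S$ be such a set. Strings related by $\theta_E$ have the same sequence of letters from $\{\alpha,\beta\}$. So a congruence contained in $\theta_E$ does not contain $(\alpha,\beta)$, and it is a model of $E^\vee$ only if it contains $E$. Thus $\theta_E$ is a minimal congruence model of $S$.

A unit clause $s\approx t$ of $S$ holds both in $\theta_E$ and in the congruence generated by $(\alpha,\beta)$. Hence $s$ and $t$ differ at most by exchanging $\alpha$ and $\beta$ at some positions, and they have the same sequence of these letters. So $s=t$.

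It follows that every support given by Lemma 10 has a nonempty $D$, and thus a normal right-hand side. The finitely many rules $l\to r$ that arise from supports of critical strings over $\Gamma$ form a forward closed system.

Conversely, let $T$ be forward closed. A left congruence is a model of $T^\vee$ exactly when it contains all $g$-equations of $\alpha\approx\beta$ or contains $\theta_E$. The same is true of $E^\vee$, so the two sets are equivalent.

We show that $T^\vee$ is saturated. Factoring does not apply. The literal $\alpha\approx\beta$ overlaps only with itself, which gives a tautology. So consider a $g$-instance (1) whose displayed literals both come from $T$. Let $I$ satisfy all $g$-clauses smaller than the left premise $C'\vee ym\approx s$, and suppose that $I$ falsifies $C'$. Then $I$ satisfies every $g$-equation of $T$ that is smaller than $ym\approx s$. We must show that $(yt,s)\in I$.

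If $ym\succ s$, then this follows from the convergence of $T$ and $(\ast)$.

If $s\succ ym$, then let $\hat s$ be the common normal form of $s$ and $yt$. By $(\ast)$ we have $(yt,\hat s)\in I$. There are two cases.

- The string $s$ is critical. Then $s\approx\hat s$ is a $g$-equation of $T$. It is smaller than $s\approx ym$, because $\hat s\preceq yt\prec ym$.
- The string $s$ has a reducible proper suffix. We reduce that suffix first and then continue to $\hat s$. This uses only $g$-equations whose strings are smaller than $s$.

In both cases $(s,\hat s)\in I$, as required. ∎

For groups, the criterion has a consequence that does not depend on the generators or the precedence.

**Theorem 15.** *Let $\langle\Gamma\mid E\rangle$ be a finite monoid presentation of a group $G$. If, for some precedence, $E^\vee$ is equivalent to a finite saturated set of positive clauses, then $G$ is virtually free.*

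*Proof.* Let $T$ be the forward closed system given by Theorem 14. Consider a nondeterministic pushdown automaton that reads a string over $\Gamma$ from right to left. Its stack is written with the top on the left. It pushes each letter that it reads, and it may replace a stack prefix $l$ by $r$ for any $l\to r\in T$. It accepts if the stack is empty at the end of the input.

The stack always represents the same element of $G$ as the suffix read so far. Hence every accepted string represents $1$.

If $w$ is normal and $a\in\Gamma$, then $aw$ is normal or critical. In the latter case, one prefix replacement normalizes it. So there is a run that normalizes the stack after each letter, and this run accepts whenever the input represents $1$.

The word problem of $G$ is therefore context-free. A finitely generated group with a context-free word problem is virtually free, by the theorem of Muller and Schupp [12] together with Dunwoody's accessibility theorem [7]. ∎

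**Example 1.** For a free group, the rules $aa^{-1}\to\lambda$ and $a^{-1}a\to\lambda$ are forward closed, so Theorem 14 gives a finite saturated set.

For $\mathbb Z^2$, take $b^{-1}\succ b\succ a^{-1}\succ a$. The four cancellation rules and the four rules $b^ia^j\to a^jb^i$ with $i,j\in\{1,-1\}$ form a convergent system. It is saturated by the argument of case (a) of Theorem 6. However, $\mathbb Z^2$ is not virtually free. So for no finite presentation $E$ of it, and no precedence, is $E^\vee$ equivalent to a finite saturated set of positive clauses. All clauses derivable from $E^\vee$ are positive, so no strategy reaches an equivalent finite saturated set.

## 6 Related Work

The calculus and the decision procedure for conditional equations are due to Kim [9], whose paper also has a journal version. All definitions and numbered references here follow the workshop version. The notion of redundancy and the model construction, which Lemma 10 adapts to an arbitrary minimal model, originate with Bachmair and Ganzinger [1]. The complexity of word problems for finite convergent systems was studied by Bauer and Otto [3], and for length-lexicographic systems by Lohrey [10].

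The closest earlier undecidability result concerns ordered resolution. Basin and Ganzinger [2] showed that finite saturation makes ground entailment decidable for suitable orderings if maximal atoms contain all variables of their clauses, and that this can fail without the variable condition. Chevalier and Kourjieh [6] weakened that condition. Our examples also use literals with independent variables. In contrast to that work, they are equational, they use only unary function symbols and the length-lexicographic ordering, and they consist of a convergent system with one or two further clauses. The example of Theorem 6 is moreover saturated without any maximality restriction.

Lemma 4 obtains an undecidable relation from finitely many pairs of elements of a monoid with a decidable word problem. This is in the spirit of Mihailova's undecidable membership problem [11]. The halving of a block of letters in $(A)$ is a familiar device for length-reducing simulations.

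Forward closure and its connection with the finite variant property are due to Bouchard, Gero, Lynch and Narendran [5]. Keeping a reduced word on a stack, as in Theorem 15, is the usual way to pass from rewriting systems to virtually free groups; see, e.g., [8].

## 7 Conclusion

This paper has located the boundary of Kim's decision procedure in terms of clause shapes. Finite saturation decides the word problem when either positive disjunctions or mixed clauses are absent. One binary clause of each kind suffices to encode any finitely presented monoid. With maximality restrictions, the positive binary clause suffices alone.

This paper has also shown that a presentation weakened by one disjunct on new letters has an equivalent finite saturated set of positive clauses exactly when it has a forward closed system. Among groups, only virtually free ones can have such a presentation. The converse of Theorem 15 has not been proved here: we leave open whether every finitely generated virtually free group has generators and a precedence that admit a forward closed system.
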